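# A complete axiomatization of the structural laws of iterated minimum cross-entropy revision

Claude

*Autonomous unpublished manuscript*

**Abstract**

The principle of minimum cross-entropy (ME) revises a prior distribution by a set of probabilistic conditionals. It obeys several familiar laws of belief revision, among them stability, logical consistency and cumulativity. We determine all of its *structural laws*: the quantifier-free statements about iterated revision which treat priors and sets of conditionals as variables and which hold over every finite alphabet.

Given elementary conditions on success, definedness and supports, these laws are exactly the consequences of stability, logical consistency and one cancellation scheme. For compatible information, cancellation can be replaced by the demand that revision never returns to a state it has left. For identities it can be omitted. No finite set of laws is complete. Nevertheless, validity is coNP-complete, and it is decidable in polynomial time for Horn rules. The basis is a representation theorem: a finite pattern of revisions can be produced by ME if and only if its Pythagorean equations have a positive solution. In contrast, if premises may assert identities for all positive priors, the valid rules are not recursively enumerable.

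*Keywords:* Probabilistic reasoning; Minimum cross-entropy; Conditionals; Iterated belief revision; Nonmonotonic reasoning; Completeness

## 1. Introduction

A probabilistic knowledge base is seldom adjusted only once. Information arrives in portions, each posterior serves as the next prior, and different agents may receive the same portions in different orders. Minimum cross-entropy is a standard method for carrying out such changes. To a prior $P$ and a set $\mathcal R$ of probabilistic conditionals it assigns the model $P*_e\mathcal R$ of $\mathcal R$ that is informationally closest to $P$.

Much work has gone into finding postulates that single out this operator, from Shore and Johnson [20], Paris and Vencovská [14] and Csiszár [3] to the recent paper [22]. Kern-Isberner [7] gave a characterization in terms of conditionals. One of her postulates, *logical consistency*, is the equation
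$$P*_e(\mathcal R_1\cup\mathcal R_2)=(P*_e\mathcal R_1)*_e(\mathcal R_1\cup\mathcal R_2).$$
She also derived idempotence and cumulativity, and she closed by proposing that $*_e$ be studied as an operator of theory revision and nonmonotonic inference.

These properties mention neither formulas nor numbers. We call such properties *structural*. Further ones were verified in [8,9], and some now serve as postulates for belief change in general [9,10]; an earlier list of properties is [21]. But verifying laws one at a time does not tell us whether any are missing.

This paper finds all of them. We use three postulates:

- (L1) *stability*: information that is already accepted changes nothing;
- (L2) *logical consistency*: learning part of the information in advance does not affect the final result;
- (L3) *cancellation*: splitting and merging revision steps according to (L2) cannot produce an additional change for free.

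We prove that a structural law holds for ME over all finite alphabets if and only if it follows from (L1)–(L3), within a general framework of revision systems. The first two postulates already yield every identity between iterated revisions. If all the information has a common model within the supports of the priors, only a prohibition of cycles has to be added to them. We also obtain a decision procedure, show that no finite axiomatization exists, and characterize the finite inference operations that maximum entropy induces on jointly consistent information.

Completeness theorems of this kind are known for qualitative semantics. Kraus, Lehmann and Magidor [11] proved them for cumulative and preferential inference, and Lehmann, Magidor and Schlechta [13] for revision by distances, where finite characterizations can also fail [1]. In those settings the order or the distance may be chosen to fit the given operation. Here the distance is prescribed, and the distributions and conditionals must be constructed. Paris and Vencovská [15] gave complete proof systems for drawing conclusions from a concrete set of linear constraints. To our knowledge, no completeness theorem was available for the laws of iterated ME-revision.

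Two ideas in the main proof come from elsewhere. Pairwise cross-entropies can take arbitrary positive values: this was shown by Pomatto, Strack and Tamuz [16], and earlier for two distributions by Harremoës and Vajda [6]. We prove a version, up to scale, with rational distributions, prescribed supports and linear independence. The passage from cancellation conditions to numbers follows Scott [19].

Section 2 recalls the ME-operator and presents two examples of laws. Section 3 defines structural laws, and Section 4 contains the representation theorem. The postulates and the main theorem are stated in Section 5. Section 6 draws consequences, Section 7 shows where axiomatizability ends, and Section 8 concludes. The proofs are collected in the Appendix.

## 2. Probabilistic conditionals and the ME-operator

An *alphabet* is a finite set $\mathcal V$ of binary propositional variables. We consider distributions on its set $\Omega$ of worlds. As in [7], $P$ satisfies the *probabilistic conditional* $A\rightsquigarrow B[x]$ iff $P(A)>0$ and $P(B|A)=x$. A *fact* $B[x]$ is a conditional with tautological antecedent. Sets $\mathcal R$ of conditionals are always finite, and $\mathrm{Mod}(\mathcal R)$ denotes the set of their models.

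We write $Q\ll P$ if $P(\omega)=0$ implies $Q(\omega)=0$. In this case the cross-entropy
$$D(Q,P)=\sum_\omega Q(\omega)\log_2\frac{Q(\omega)}{P(\omega)}$$
is finite and nonnegative, and it vanishes only for $Q=P$. The set $\mathcal R$ is *$P$-consistent* if it has a model $Q\ll P$. Exactly then $P*_e\mathcal R$ is defined, as the unique model of $\mathcal R$ that minimizes $D(\cdot,P)$.

**Proposition 1** (Csiszár [2]; see [4, Theorem 3.2]). *Let $\mathcal R$ be $P$-consistent and $P^*=P*_e\mathcal R$. Then $P^*\ll P$, and every model $Q\ll P$ of $\mathcal R$ satisfies $Q\ll P^*$ and*
$$D(Q,P)=D(Q,P^*)+D(P^*,P).\tag{1}$$

The cited theorem concerns the linear family given by the equations $Q(AB)=xQ(A)$. Its minimizer dominates a model of $\mathcal R$, so it gives positive probability to all antecedents.

The *Pythagorean identity* (1) has consequences in which no numbers occur.

**Example 2** (*No return*). Let $Q\ll P$ be a common model of $\mathcal R_1,\dots,\mathcal R_n$. Revise $P$ by these sets in turn. By (1), each revision that changes the current distribution lowers $D(Q,\cdot)$. Hence $P*_e\mathcal R_1*_e\cdots*_e\mathcal R_n=P$ implies $P*_e\mathcal R_1=P$. The common model is needed, since changing the probability of a fact and then changing it back can restore the prior.

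**Example 3** (*Agreement*). Two agents have priors $P$ and $P'$. Suppose that they would agree after learning any one of $\mathcal R_1,\dots,\mathcal R_n$, that is, $P*_e\mathcal R_l=P'*_e\mathcal R_l$ for each $l$. Suppose also that each $\mathcal R_l\cup\mathcal R_{l+1}$ is $P$-consistent. Then for every set $\mathcal T$,
$$P*_e\mathcal T\models\mathcal R_1\ \text{ and }\ P'*_e\mathcal T\models\mathcal R_n\quad\text{imply}\quad P*_e\mathcal T=P'*_e\mathcal T.\tag{2}$$

Indeed, a model $Q$ of $\mathcal R_l$ satisfies $Q\ll P$ iff $Q\ll P'$. On these models $h(Q)=D(Q,P)-D(Q,P')$ is constant by (1). Consecutive sets share such a model, so the constant does not depend on $l$. For $U=P*_e\mathcal T$ and $U'=P'*_e\mathcal T$, two more applications of (1) give
$$0=h(U')-h(U)=D(U',U)+D(U,U').$$

## 3. Structural laws

To say that a law follows from postulates, we need a class of structures in which both can be interpreted.

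**Definition 4** (*Revision system*). A *revision system* consists of a nonempty set $S$ of *states*, a preorder $\ll$ on $S$, a family of subsets of $S$ called *inputs*, and a partial operation $*$. The inputs include $S$ and are closed under intersection. For a state $s$ and an input $M$, put
$$M^s=\{t\in M\mid t\ll s\}.$$
We require that $s*M$ is defined iff $M^s\ne\emptyset$, and that it is then a greatest element of $M^s$. This means that $s*M\in M^s$ and $t\ll s*M$ for all $t\in M^s$.

The preorder only keeps track of zero probabilities. If it is the full relation, then $s*M$ may be any element of the nonempty input $M$. By Proposition 1, the distributions over an alphabet, the sets $\mathrm{Mod}(\mathcal R)$ and the operator $*_e$ form a revision system, which we call an *ME-system*. Representation invariance, postulate (P4) of [7], is built in by treating inputs as sets of models.

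**Definition 5** (*Structural law*). We use state variables $p,q,\dots$ and input variables $X,Y,\dots$. The letters $\Gamma,\Delta$ denote finite sets of input variables. State variables are *terms*, and if $u$ is a term then so is $u*\Gamma$. The *atoms* are
$$u=v,\qquad u\ll v,\qquad u\models\Gamma,\qquad \Gamma\vdash\Delta .$$
A *structural law*, or simply a *law*, is a Boolean combination of atoms. A *Horn rule* is an implication from a conjunction of atoms to an atom, where each term of the conclusion occurs in a premise.

An assignment gives a state to each state variable and an input $M_X$ to each $X$. The set $\Gamma$ stands for $M_\Gamma=\bigcap_{X\in\Gamma}M_X$, with $M_\emptyset=S$. In an ME-system this corresponds to taking the union of sets of conditionals. The atom $u\models\Gamma$ says that the value of $u$ lies in $M_\Gamma$, and $\Gamma\vdash\Delta$ says that $M_\Gamma\subseteq M_\Delta$. An atom with an undefined term is false, so $u=u$ expresses that $u$ is defined.

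A law *holds* in a system if it is true under every assignment. It is *ME-valid* if it holds in the ME-system of every alphabet. Logical consistency, idempotence, cumulativity and Examples 2 and 3 can all be written as ME-valid Horn rules.

## 4. The representation theorem

A counterexample to a law involves finitely many states. So we ask which finite patterns of revisions ME can produce.

**Definition 6** (*Diagram*). A *diagram* is a finite nonempty preordered set $(I,\ll)$ with a set of *records* $(i,M,j)$, where $i\in I$, $M\subseteq I$, and $j$ is a greatest element of $M^i=\{k\in M\mid k\ll i\}$.

A *Pythagorean weighting* assigns a real number $d(k,i)$ to each pair $k\ll i$, zero if $k=i$ and positive otherwise, such that
$$d(k,i)=d(k,j)+d(j,i)\quad\text{for every record }(i,M,j)\text{ and every }k\in M^i.\tag{3}$$

A record is read as follows: state $i$ turns into state $j$ on receiving information that is accepted by exactly the states in $M$.

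**Definition 7** (*Realization*). A *realization* of a diagram consists of an alphabet, distinct distributions $P_i$ for $i\in I$, and sets $\mathcal R_M$ of conditionals for $M\subseteq I$, such that:

- (a) $P_k\ll P_i$ iff $k\ll i$, and $P_i\models\mathcal R_M$ iff $i\in M$;
- (b) $\mathcal R_I=\emptyset$, and $\mathrm{Mod}(\mathcal R_M\cup\mathcal R_N)=\mathrm{Mod}(\mathcal R_{M\cap N})$;
- (c) $\mathcal R_M$ is $P_i$-consistent iff $M^i\neq\emptyset$;
- (d) $P_i*_e\mathcal R_M=P_j$ for every record $(i,M,j)$.

Finding a realization means solving many coupled instances of the nonlinear adjustment equations of [7], with the alphabet and the conditionals also unknown. It turns out that the linear system (3) is the only obstacle.

**Theorem 8** (Representation). *A diagram has a realization if and only if it has a Pythagorean weighting.*

*More precisely, for every rational Pythagorean weighting $d$ there are a constant $c>0$ and a realization with*
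$$D(P_k,P_i)=c\,d(k,i)\qquad(k\ll i),$$
*in which all probabilities are rational and every $\mathcal R_M$ consists of facts. If $o$ is a greatest element of $I$, then $P_o$ can be chosen uniform.*

The proof first builds linearly independent distributions with the prescribed cross-entropies. It then adds auxiliary variables, so that the facts shared by some of these distributions describe exactly their affine hull.

Call a revision system *Pythagorean* if it carries a real function $d$ on the pairs $t\ll s$, zero for $t=s$ and positive otherwise, such that $d(t,s)=d(t,s*M)+d(s*M,s)$ for all $t\in M^s$. Orthogonal projection onto affine subspaces of $\mathbb R^n$ is an example, with the full preorder and squared distance.

**Corollary 9.** *A law is ME-valid if and only if it holds in every Pythagorean revision system.*

There is a quantitative counterpart.

**Corollary 10.** *Fix a diagram. A homogeneous linear inequality with rational coefficients, strict or not, holds for the numbers $D(P_k,P_i)$, $k\ll i$, in every realization if and only if it holds for every Pythagorean weighting.*

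## 5. The postulates and the main theorem

We now remove the numbers from this description. The first two postulates correspond to Corollary 32 and postulate (P3) of [7].

**Postulate (L1): stability.** If $s\in M$, then $s*M=s$.

**Postulate (L2): logical consistency.** If $N\subseteq M$ and $s*N$ is defined, then $(s*M)*N=s*N$.

Under (L2), the same change can be made in one step or in two. The third postulate asks that such replacements admit consistent bookkeeping.

**Definition 11** (*Steps and detours*). A *step* is a pair $(s,s*M)$. It is *trivial* if its two states coincide. A *detour* is a triple
$$(s,s',s'')=(s,\ s*M,\ s*N)\qquad\text{with }N\subseteq M.$$
Its *direct step* is $(s,s'')$, and its *legs* are $(s,s')$ and $(s',s'')$. Under (L2), both legs are steps.

Two finite multi-sets of steps are *exchangeable* if one can be turned into the other by finitely many operations of the following kinds: replacing the direct step of a detour by its two legs or conversely, and adding or removing a trivial step.

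**Postulate (L3): cancellation.** If $A$ and $B$ are finite multi-sets of steps and $A$ is exchangeable with the multi-set sum $A+B$, then every step in $B$ is trivial.

This is a scheme of Horn rules: each finite pattern of exchanges gives one rule for each step in $B$. In many applications all information stems from one underlying distribution, and then Example 2 provides a simpler substitute.

**Postulate (L3°): no return.** If $t\in M_1\cap\dots\cap M_n$, $t\ll s$ and $s*M_1*\cdots*M_n=s$, then $s*M_1=s$.

A law *concerns compatible information* if it has the form
$$(q\models\Gamma\ \wedge\ q\ll p_1\wedge\dots\wedge q\ll p_n)\ \rightarrow\ \psi,\tag{4}$$
where $\Gamma$ contains all input variables of $\psi$, and $p_1,\dots,p_n$ are all state variables of $\psi$.

An *identity* is a law stating that
$$p*\Gamma_1*\cdots*\Gamma_k=p*\Delta_1*\cdots*\Delta_l$$
whenever both sides are defined, where all the sets are nonempty. A word $\Gamma_1\dots\Gamma_k$ is *reduced* if none of its letters is a subset of an adjacent letter. Any word can be reduced by deleting such letters one at a time.

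**Theorem 12** (Main Theorem).

1. *A structural law is ME-valid if and only if it holds in every revision system satisfying* (L1), (L2) *and* (L3).
2. *A law concerning compatible information is ME-valid if and only if it holds in every revision system satisfying* (L1), (L2) *and* (L3°).
3. *An identity is ME-valid if and only if it holds in every revision system satisfying* (L1) *and* (L2). *This is the case exactly when its two words reduce to the same word.*

Revision systems and the postulates have a two-sorted first-order description. So the theorem also says that the ME-valid laws are those formally derivable from this description.

## 6. Some consequences

Postulate (L3) is an infinite scheme, and this cannot be avoided. Nor does it help to assume that revision is some kind of minimal change. Call a system *ranked* if each state $s$ has a linear order on $S$, beginning with $s$, in which $s*M$ is the first element of $M$.

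**Theorem 13** (No finite axiomatization). *For every $n$ there is a finite ranked revision system which satisfies all ME-valid laws with at most $n$ input variables and violates an instance of the agreement rule* (2). *Hence no set of ME-valid laws with a bounded number of input variables implies all ME-valid laws.*

Still, a proposed law can be tested without computing any distribution, because (3) is a linear program.

**Theorem 14** (Decidability). *ME-validity of structural laws is coNP-complete. ME-validity of Horn rules is decidable in polynomial time.*

Next we turn to the inference operation $\mathcal R\mapsto Th(P_0*_e\mathcal R)$ proposed in [7], with a uniform prior $P_0$. An operation $C$ on the subsets of a set satisfies *Loop* [11,12] if
$$\Gamma_2\subseteq C(\Gamma_1),\ \dots,\ \Gamma_n\subseteq C(\Gamma_{n-1}),\ \Gamma_1\subseteq C(\Gamma_n)$$
implies $C(\Gamma_1)=\dots=C(\Gamma_n)$. ME-inference is known to satisfy Loop [8]. We obtain a converse in which the underlying monotonic logic can be prescribed as well.

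**Theorem 15** (Nonmonotonic inference). *Let $L$ be a finite set, $Cn$ a closure operator on $L$, and $C:2^L\to2^L$. The following are equivalent.*

1. *$C$ satisfies Loop, and $\Gamma\subseteq C(\Gamma)=Cn(C(\Gamma))$ for all $\Gamma\subseteq L$.*
2. *Over some alphabet there are sets $\mathcal R_a$, $a\in L$, of conditionals with a common model such that, writing $\mathcal R_\Gamma=\bigcup_{b\in\Gamma}\mathcal R_b$, we have for all $a$ and $\Gamma$*
$$a\in Cn(\Gamma)\iff\mathrm{Mod}(\mathcal R_\Gamma)\subseteq\mathrm{Mod}(\mathcal R_a),\qquad a\in C(\Gamma)\iff P_0*_e\mathcal R_\Gamma\models\mathcal R_a .$$

## 7. Premises about all priors

The premises of a Horn rule speak about particular priors. One may also want to assume that two sequences of information have the same effect on every prior, for instance that the order of two revisions never matters.

An *operator rule* is an expression
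$$U_1\approx V_1,\ \dots,\ U_m\approx V_m\ \Longrightarrow\ U\approx V,$$
where $U,V,U_r,V_r$ are words whose letters are finite sets of input variables. We assign to the variables sets of conditionals with a common positive model. Then $U\approx V$ means that, for every positive prior, revising along $U$ and revising along $V$ give the same result. The rule is *ME-valid* if its premises imply its conclusion for every alphabet and every such assignment.

**Theorem 16.** *The set of ME-valid operator rules is not recursively enumerable. In particular, it has no sound and complete effective proof system.*

## 8. Conclusion and future work

The structural theory of iterated ME-revision is completely described by stability, logical consistency and cancellation. The first two, both present in [7], account for all identities. For compatible information, the only further principle is that an abandoned state is never reached again.

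Two restrictions matter. First, validity refers to all finite alphabets, and a fixed alphabet may obey additional laws. Second, structural laws do not look inside conditionals, so they do not express conditional preservation or the independence of sub-alphabets. Theorem 16 shows that one natural enrichment of the language destroys axiomatizability. We leave open how much of the internal structure of conditionals can be added without this effect.

## Appendix A. Proofs

**Proof of Theorem 8.** By Proposition 1, the cross-entropies of a realization form a Pythagorean weighting. Conversely, the weightings are defined by finitely many rational linear equations and strict inequalities. So if one exists, there is a rational one, $d$. Put $E=\{(k,i)\mid k\ll i,\ k\ne i\}$.

*Step 1: the distributions.* A *block* is a family $(Q_i)_{i\in I}$ of distributions on a finite set with the following properties:

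- all values are dyadic rationals;
- $k\ll i$ implies $Q_k\ll Q_i$;
- at each point, the quotient of any two nonzero values is an integer power of 2.

Its *profile* $(D(Q_k,Q_i))_{(k,i)\in E}$ is a rational vector. If blocks on disjoint sets are mixed with positive dyadic weights of sum 1, the result is a block whose profile is the weighted sum of their profiles.

Let $m\ge2$, $\varepsilon=2^{-m}$, $\delta=2^{-4^m}$ and $\rho=1-\varepsilon-\varepsilon^2-\delta$. For $(a,b)\in E$ define a *pair block* on four points by
$$Q_a=(\varepsilon,\delta,\varepsilon^2,\rho),\qquad Q_b=(\delta,\varepsilon^2,\varepsilon,\rho),\qquad Q_i=(\varepsilon^2,\delta,\varepsilon,\rho)\quad(i\ne a,b).$$
For $x,y\in\{\varepsilon,\varepsilon^2,\delta\}$ we have $|x\log_2(x/y)|\le1$ unless $(x,y)=(\varepsilon,\delta)$. This exceptional pair occurs only in $D(Q_a,Q_b)$, where it contributes $2^m-m2^{-m}$. Hence $2^{-m}$ times the profile tends to the unit vector at $(a,b)$ as $m\to\infty$.

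For $a\in I$ define a *marker block* on three points $a^+,a^-,a^0$ by
$$Q_i=\begin{cases}(\frac12,\frac14,\frac14)&\text{if }i=a,\\ (\frac14,\frac14,\frac12)&\text{if }a\ll i\text{ and }i\neq a,\\ (0,0,1)&\text{otherwise.}\end{cases}$$
This is a block because $\ll$ is transitive.

Let $\sigma$ be the sum of the marker profiles, and choose a rational $\eta>0$ such that $d-\eta\sigma$ is positive on $E$. For large $m$ the rescaled pair profiles form a basis of $\mathbb Q^E$. The coordinates of $d-\eta\sigma$ in this basis tend to its standard coordinates, so they are eventually positive. Thus $d$ is a combination of all pair profiles and all marker profiles with positive rational coefficients.

Multiply these coefficients by a common denominator and divide by a large power of 2. They become dyadic weights of sum less than 1. Give the remaining weight to a one-point block. The mixture is a block $(Q_i)$ with profile $c\,d$ for some $c>0$, and each of its points has positive probability under some $Q_i$.

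Let $\phi_a(Q)$ be $Q(a^+)-Q(a^-)$, normalized so that $\phi_a(Q_a)=1$. By construction,
$$\phi_a(Q_i)=0\ \text{ for } i\ne a,\qquad Q_i(a^+)=Q_i(a^-)=0\ \text{ unless }a\ll i.\tag{A.1}$$
So the $Q_i$ are linearly independent, and $Q_k\ll Q_i$ iff $k\ll i$.

Splitting a point into equal parts, simultaneously for all $i$, preserves rationality, cross-entropies and (A.1), with $a^\pm$ now read as events. We split points so that their number becomes a power of 2. If $o$ is greatest, then $Q_o$ is positive and dyadic. In that case we split each point $w$ into $2^rQ_o(w)$ parts, for a large $r$, which makes $Q_o$ uniform. Call the resulting set $W$.

*Step 2: the facts.* For nonempty $M\subseteq I$, let $L_M$ be the space of functions on $W$ that have the same expectation under all $Q_i$ with $i\in M$. It is defined by rational equations and contains the constants. So it has a finite spanning set of functions with nonnegative integer values. Let $K\ge2$ be a power of 2 that bounds all these values, for all $M$. Put
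$$\Omega=W\times\{0,\dots,K-1\},\qquad P_i(w,z)=Q_i(w)/K.$$
This is another splitting into equal parts. Since $|\Omega|$ is a power of 2, we may regard $\Omega$ as the set of worlds of an alphabet.

Let $\mathcal R_I=\emptyset$ and $\mathcal R_\emptyset=\{\top[0]\}$. For every other $M$, let $\mathcal R_M$ contain one fact $A[x]$ for each event $A$ that has the same probability $x$ under all $P_i$ with $i\in M$. We claim that for $M\neq I$,
$$\mathrm{Mod}(\mathcal R_M)\text{ is the set of distributions in the affine hull of }\{P_i\mid i\in M\}.\tag{A.2}$$

This is clear for $M=\emptyset$, and distributions in the hull clearly satisfy $\mathcal R_M$. Let $M\neq\emptyset$ and $Q\models\mathcal R_M$. The graph of any function $W\to\{0,\dots,K-1\}$ has probability $1/K$ under every $P_i$, hence under $Q$. Comparing graphs that differ at one argument shows that $Q(w,z)=Q'(w)/K$ for a distribution $Q'$ on $W$.

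For each chosen $f\in L_M$, the event $\{(w,z)\mid z<f(w)\}$ has probability $\mathrm E_{Q_i}f/K$ under $P_i$ and $\mathrm E_{Q'}f/K$ under $Q$. Therefore $\mathrm E_{Q'}f=\mathrm E_{Q_i}f$ for all $f\in L_M$ and $i\in M$. A point outside an affine subspace is distinguished from it by a linear functional constant on that subspace. So $Q'$ lies in the affine hull of the $Q_i$ with $i\in M$, which proves (A.2).

*Step 3: verification.* Conditions (a) and (b) follow from Step 1, (A.2) and linear independence. For $M=I$, condition (c) is obvious. For a record $(i,I,j)$, equation (3) with $k=i$ forces $j=i$, so (d) holds too.

Now let $M\ne I$, and let $Q=\sum_{k\in M}\lambda_kP_k$ be a model of $\mathcal R_M$ with $Q\ll P_i$. By (A.1), $\lambda_k=\phi_k(Q)=0$ unless $k\ll i$. Thus $Q$ is an affine combination of the $P_k$ with $k\in M^i$. Together with (a), this gives (c).

If $(i,M,j)$ is a record, all these $P_k$ satisfy $P_k\ll P_j$. Hence $Q\ll P_j$, and
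$$D(Q,P_i)-D(Q,P_j)=\sum_{\omega:\,P_j(\omega)>0}Q(\omega)\log_2\frac{P_j(\omega)}{P_i(\omega)}.$$
The right-hand side is linear in $Q$. By (3) it equals $c\,d(j,i)$ at each $P_k$ with $k\in M^i$, and therefore at $Q$. So $D(Q,P_i)=D(Q,P_j)+c\,d(j,i)$, which is minimal exactly for $Q=P_j$. This proves (d). □

We now connect diagrams with laws. Fix a law $\varphi$ and an assignment in a revision system. Let $I_0$ be the set of values of the defined terms and subterms of $\varphi$. Form $I$ by adding a state from $M_\Gamma\setminus M_\Delta$ for each false atom $\Gamma\vdash\Delta$ of $\varphi$, and an arbitrary state if $I$ would otherwise be empty. Restrict $\ll$ to $I$. For each defined subterm $u*\Gamma$, where $u$ has value $i$, take the record $(i,\,M_\Gamma\cap I,\,i*M_\Gamma)$. We call this the *diagram of the assignment*.

**Lemma A.1.** *If $\varphi$ is ME-valid and the diagram of an assignment has a Pythagorean weighting, then $\varphi$ is true under this assignment.*

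**Proof.** Take a realization. Assign $P_i$ to each state variable with value $i$, and assign $\mathrm{Mod}(\mathcal R_{M_X\cap I})$ to $X$. By (b), $\Gamma$ then denotes $\mathrm{Mod}(\mathcal R_{M_\Gamma\cap I})$.

By induction, using (c) and (d), a subterm with value $i$ receives the value $P_i$, and an undefined subterm stays undefined. By (a) and distinctness, the atoms containing terms keep their truth values. By (a) and (b), $\Gamma\vdash\Delta$ becomes true iff $M_\Gamma\cap I\subseteq M_\Delta\cap I$. By the choice of $I$, this is its original truth value. So $\varphi$ has the same truth value under both assignments. □

**Proof of Corollaries 9 and 10.** ME-systems are Pythagorean by Proposition 1. In any Pythagorean system, $d$ restricts to a weighting of the diagram of each assignment, so Lemma A.1 applies. This proves Corollary 9.

For Corollary 10, the cross-entropies of a realization form a weighting. If some weighting violates the inequality, then so does a rational one, and Theorem 8 realizes a positive multiple of it. □

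For the next lemma keep $\varphi$ and the assignment fixed. Let $\mathcal N$ be the finite family of all $M_\Gamma$, where $\Gamma$ ranges over the sets of input variables of $\varphi$. Let $T$ be the finite set of all detours $(i,i*M,i*N)$ with $i\in I_0$ and $N\subseteq M$ in $\mathcal N$. A *gain function* is a real function $g$ on the steps occurring in $T$, zero on trivial steps and positive on the others, such that
$$g(s,s'')=g(s,s')+g(s',s'')\qquad\text{for all }(s,s',s'')\in T.$$

**Lemma A.2.** *If the system satisfies* (L1) *and* (L2) *and a gain function exists, then the diagram of the assignment has a Pythagorean weighting.*

**Proof.** For $k\in I$, let $N_k$ be the least member of $\mathcal N$ containing $k$. For $k\ll i$ define
$$d(k,i)=\begin{cases}g(i,\,i*N_k)+[\,i*N_k\ne k\,]&\text{if }i\in I_0,\\ [\,i\ne k\,]&\text{otherwise,}\end{cases}$$
where a bracket is 1 if its condition holds and 0 if not. The state $i*N_k$ is defined because $k\in N_k$ and $k\ll i$. If $d(k,i)=0$, then $k=i$. Conversely, $d(i,i)=0$ by (L1).

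Consider a record coming from $j=i*M$, with $i,j\in I_0$ and $M\in\mathcal N$. Let $k\in M\cap I$ and $k\ll i$. Then $N_k\subseteq M$. By (L2), $i*N_k$ and $j*N_k$ are the same state $s$, and $(i,j,s)\in T$. Hence
$$d(k,i)-d(k,j)=g(i,s)-g(j,s)=g(i,j).$$
The case $k=j$ shows that $g(i,j)=d(j,i)$, and (3) follows. □

**Proof of Theorem 12.** *Soundness.* ME clearly satisfies (L1), and (L3°) is Example 2. For (L2), let $N\subseteq M$ and let $P*N$ be defined. By Proposition 1, the same members of $N$ are dominated by $P$ and by $P*M$. On them, $D(\cdot,P)$ and $D(\cdot,P*M)$ differ by a constant, so the minimizers coincide.

For (L3), give the step $(P,P')$ the weight $D(P',P)$. By (1), exchanges preserve total weight. If $A$ is exchangeable with $A+B$, then $B$ has weight zero, so its steps are trivial. This proves the "if" direction of each equivalence with the postulates.

*Completeness in (1).* Let $\varphi$ be ME-valid, and take an assignment in a system satisfying (L1)–(L3). By Lemmas A.1 and A.2 it suffices to find a gain function.

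We use Stiemke's theorem (see [18]): given finitely many vectors in $\mathbb Q^n$, either some strictly positive vector is orthogonal to all of them, or some rational linear combination of them is nonnegative and nonzero. Index the coordinates by the nontrivial steps occurring in $T$. For $\tau\in T$, let $b_\tau$ be the sum of its legs minus its direct step, with trivial steps omitted.

The first alternative yields a gain function. In the second, after clearing denominators, $B=\sum_\tau\lambda_\tau b_\tau$ is a nonempty multi-set of nontrivial steps, with all $\lambda_\tau$ integers. Let $A$ contain $\lambda_\tau$ copies of the direct step of each $\tau$ with $\lambda_\tau>0$, and $|\lambda_\tau|$ copies of both legs of each $\tau$ with $\lambda_\tau<0$. Carrying out the corresponding exchanges turns $A$ into $A+B$. This contradicts (L3).

*Completeness in (2).* Take an assignment in a system satisfying (L1), (L2) and (L3°). We may assume that the premise of (4) is true. Let $t$ be the value of $q$. It lies in every member of $\mathcal N$. By Definition 4 and induction, $t\ll s$ for every state $s$ occurring in $T$.

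Each step occurring in $T$ has the form $(s,s*M)$ with $M\in\mathcal N$. By (L3°), the nontrivial ones form a directed graph without cycles. Choose a real function $F$ on its states that increases strictly along its edges. Then $g(s,s')=F(s')-F(s)$ is a gain function, and Lemmas A.1 and A.2 apply.

*Completeness in (3).* Deleting a letter contained in its left neighbour preserves the value of a defined term, by (L1). Deleting a letter contained in its right neighbour does so by (L2), since $s*N$ is defined whenever $(s*M)*N$ is. It remains to show that an identity between two different reduced words is not ME-valid.

Let $\mathcal X$ be the set of its input variables, and $n=|\mathcal X|$. We build a system whose states are the reduced words of nonempty subsets of $\mathcal X$, with the full preorder. Let $\ell(w)$ be the last letter of $w$, or $\emptyset$ for the empty word. The inputs are the sets
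$$M_\Gamma=\{w\mid\Gamma\subseteq\ell(w)\}\qquad(\Gamma\subseteq\mathcal X).$$
They are nonempty, $M_\Gamma\cap M_\Delta=M_{\Gamma\cup\Delta}$, and $M_\Delta\subseteq M_\Gamma$ iff $\Gamma\subseteq\Delta$.

Put $w*M_\Gamma=w$ if $\Gamma\subseteq\ell(w)$. Otherwise, erase the longest suffix of $w$ consisting of subsets of $\Gamma$, and append $\Gamma$. The result is reduced. Indeed, the letter $\Lambda$ now preceding $\Gamma$, if there is one, is not a subset of $\Gamma$. If $\Gamma\subseteq\Lambda$, then $\Lambda$ was either the last letter of $w$ or followed by a subset of itself, and both are excluded.

Postulate (L1) is immediate. For (L2), let $\Gamma\subseteq\Delta$. The cases $\Gamma\subseteq\ell(w)$ and $\Gamma=\Delta$ are trivial. In the remaining case, both $w*M_\Delta$ and $(w*M_\Gamma)*M_\Delta$ arise from $w$ by erasing the longest suffix of subsets of $\Delta$ and appending $\Delta$.

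For (L3), put
$$F(\Gamma_1\dots\Gamma_k)=\sum_{r=1}^k|\Gamma_r|\,(n+1)^{-r}.$$
A nontrivial step either appends a letter $\Gamma$ or replaces a nonempty suffix by $\Gamma$. In the latter case the first erased letter is a proper subset of $\Gamma$. For if it were equal to $\Gamma$, it would be the last letter of $w$ or be followed by a subset of itself. Comparing expansions in base $n+1$, we see that $F$ increases strictly in both cases. The total increase of $F$ is preserved by exchanges, so (L3) holds.

By part (1), this system satisfies every ME-valid law. But revising the empty word along a reduced word yields that same word. So the given identity fails here, and it is not ME-valid. □

**Proof of Theorem 13.** Choose $m\geq2$ with $2m>n$. The states are the vertices $0,\dots,2m-1$ of a cycle and one further state $z$, with the full preorder. The inputs are $S$, $\emptyset$, the singletons of vertices, and the $2m$ edges.

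Revision by $S$ changes nothing, and revision by a singleton is forced. From an edge, a vertex chooses the endpoint nearer to itself; there are no ties because the cycle is even. The state $z$ chooses as vertex $0$ does, except that it chooses $1$ from $\{0,1\}$.

The system is ranked. A vertex orders the vertices by their distance from itself, breaking ties arbitrarily, and puts $z$ last. The order of $z$ begins with $z,1$ and continues with the other vertices by distance from $0$.

Rule (2) fails for the priors $0$ and $z$, the input $\{0,1\}$ in the role of $\mathcal T$, and the chain
$$\{0,2m-1\},\ \{2m-1,2m-2\},\ \dots,\ \{2,1\}.$$

Now take an ME-valid law with at most $n$ input variables, and any assignment. Intersections create no new edges, so some edge is not of the form $M_\Gamma$. Deleting it leaves a path. Choose positive integers $d(k,z)$ for the vertices $k$ so that, on each edge of this path, the endpoint chosen by $z$ has a value smaller by exactly 1. For vertices $k,s$ let $d(k,s)$ be their distance in the full cycle. Put $d(z,s)=1$ and $d(z,z)=0$.

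Equation (3) is trivial for the input $S$ and for singletons. If $\{j,k\}$ is an edge of the path and $s*\{j,k\}=j$, then
$$d(k,s)=1+d(j,s)=d(k,j)+d(j,s).$$
So $d$ restricts to a Pythagorean weighting of the diagram of the assignment. By Lemma A.1 the law is true. □

**Proof of Theorem 14.** To refute a law $\varphi$, guess a preordered set $I$ of size at most the length of $\varphi$, a subset of $I$ for each input variable, and a value in $I$ or "undefined" for each subterm. Check the following:

- all state variables have values;
- $u*\Gamma$ has a value $j$ exactly when $u$ has a value $i$ and $M_\Gamma^i\ne\emptyset$, and then $j$ is greatest in $M_\Gamma^i$;
- $\varphi$ evaluates to false;
- for the resulting records, (3) has a solution with zero diagonal and all other values at least 1.

The last check is a linear program, solvable in polynomial time [18]. An ME-counterexample supplies a successful guess, namely the diagram of its assignment. Conversely, a successful guess gives an ME-counterexample by Theorem 8. So ME-validity is in coNP. It is coNP-hard because the atoms $p\models\{X_r\}$ can take arbitrary truth values independently, so that propositional validity reduces to it.

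Now consider a Horn rule. If its conclusion is $\Gamma\vdash\Delta$, add the premise $p\models\Gamma$ for a new variable $p$ and replace the conclusion by $p\models\Delta$. Let $\mathcal U$ be the set of all terms and subterms of the premises. They are all defined whenever the premises are true.

We maintain a set $\mathcal A$ of atoms $u=v$, $u\ll v$ and $u\models\{X\}$ over $\mathcal U$, reading $u\models\Gamma$ as a conjunction. Start with the premises of these forms. Close $\mathcal A$ under the following conditions:

- equality is an equivalence relation respected by $\ll$ and $\models$, and $\ll$ is a preorder;
- for each premise $\Gamma\vdash\Delta$, the atom $u\models\Gamma$ yields $u\models\Delta$;
- for each term $v=u*\Gamma$ in $\mathcal U$, we have $v\models\Gamma$ and $v\ll u$, and the atoms $w\models\Gamma$ and $w\ll u$ together yield $w\ll v$.

The equivalence classes now form a diagram, with one record for each compound term. For each pair of distinct classes $k\ll i$, test by linear programming whether (3) has a nonnegative solution with zero diagonal and $d(k,i)=1$. If some test fails, add the equality of these two classes to $\mathcal A$, close again and repeat. At most $|\mathcal U|$ rounds occur, so the procedure takes polynomial time.

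Every atom added is true under every ME-assignment satisfying the premises. For the equalities added after a test, the reason is that the cross-entropies of such an assignment form a nonnegative solution of (3), which must vanish at $(k,i)$.

When all tests succeed, the sum of the solutions found is a Pythagorean weighting. In a realization, each term denotes the distribution of its class and all premises are true. Among the atoms of the three maintained forms, exactly those in $\mathcal A$ are true. Hence the rule is ME-valid iff its conclusion has been derived. □

**Proof of Theorem 15.** Assume (2). Clearly $C(\Gamma)$ contains $\Gamma$ and is $Cn$-closed. Under the premises of Loop, each $Q_r=P_0*_e\mathcal R_{\Gamma_r}$ is a model of $\mathcal R_{\Gamma_{r+1}}$, with indices taken cyclically. So $D(Q_{r+1},P_0)\le D(Q_r,P_0)$ for all $r$, and equality holds throughout. By uniqueness of minimizers, all $Q_r$ coincide.

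Assume (1). Let $I$ be the set of $Cn$-closed sets, with the full preorder. Put $o=C(\emptyset)$ and $M_\Gamma=\{J\in I\mid\Gamma\subseteq J\}$, and take the records $(o,M_\Gamma,C(\Gamma))$.

As in [11,12], draw an arrow from $C(\Gamma)$ to every other member of $M_\Gamma$. A directed cycle would consist of sets $C(\Gamma_r)$ with $\Gamma_r\subseteq C(\Gamma_{r+1})$ and consecutive members distinct. Loop excludes this. Choose an injective $F:I\to\mathbb N$ that increases along arrows. Since $M_\emptyset=I$, we have
$$F(o)\le F(C(\Gamma))\le F(J)\qquad\text{for all }J\in M_\Gamma.$$
Therefore $d(J,J')=|F(J)-F(J')|$ is a Pythagorean weighting.

Take a realization with $P_o$ uniform, and let $\mathcal R_a$ be the set of facts it attaches to $M_{\{a\}}$. The distribution attached to $L\in I$ is a common model. By (a) and (b), $\mathcal R_\Gamma$ entails $\mathcal R_a$ iff $M_\Gamma\subseteq M_{\{a\}}$, that is, iff $a\in Cn(\Gamma)$. By (b) and (d), $P_o*_e\mathcal R_\Gamma=P_{C(\Gamma)}$, and this satisfies $\mathcal R_a$ iff $a\in C(\Gamma)$. □

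**Proof of Theorem 16.** Consider a finite set $\Sigma$ of letters, finitely many relations $u=v$ between nonempty words over $\Sigma$, and a nonempty word $w$. Let $[u]$ be the class of $u$ under the congruence generated by the relations.

*Step 1: the instances with $[w]$ infinite are not recursively enumerable.* We use Post's encoding [17] of a deterministic Turing machine. Configurations are words $\triangleright uqv\triangleleft$, where the machine state $q$ scans the first letter of $v$. Write $\square$ for the blank and let $c$ range over tape symbols. The instructions become relations as follows:

- writing: $qa=q'a'$;
- moving right: $qac=aq'c$ and $qa\triangleleft=aq'\square\triangleleft$;
- moving left: $cqa=q'ca$ and $\triangleright qa=\triangleright q'\square a$.

In either direction these relations turn configurations into configurations. From left to right they perform one move and never shorten the word. Each configuration has at most one successor, so congruent configurations have a common descendant.

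Let $w$ be the initial configuration on empty tape. If its descendants have bounded length, the same bound holds throughout $[w]$, and $[w]$ is finite. Otherwise $[w]$ is infinite. A machine equipped with a step counter uses unbounded tape iff it does not halt. So non-halting reduces to the infinitude of $[w]$.

*Step 2: the rule.* Take input variables $X$, $Y$ and $Z_a$ for $a\in\Sigma$, and write singletons without braces. Let $O$ be the single letter $\{X,Y\}$. Put $W_a=XYZ_aX$ and $W_{a_1\dots a_r}=W_{a_1}\cdots W_{a_r}$. The rule has the premises
$$OZ_a\approx O\quad(a\in\Sigma),\qquad W_u\approx W_v\quad\text{for each relation }u=v,$$
and the conclusion $W_w\approx O$. We show that it is ME-valid iff $[w]$ is infinite. We write $P*U$ for the result of revising $P$ along $U$. For positive $P$ this is defined and positive, because there is a common positive model.

*Step 3: $[w]$ is infinite.* Assume the premises. For every positive $P'$, the first premises show that $P'*O$ satisfies all the assigned sets. So it is the revision of $P'$ by their union. By (L2), it does not change if $P'$ is first revised by any one of them.

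Fix a positive $P$ and put $P^\infty=P*O$. Then $P'*O=P^\infty$ for every $P'$ reached from $P$ by such revisions. By (1), each step from $P'$ to $P''$ lowers $D(P^\infty,\cdot)$ by $D(P'',P')$.

For each $n$ choose $w_n\in[w]$ of length at least $n$. The premises give $P*W_w=P*W_{w_n}$. Along $W_{w_n}$ there are at least $n$ revisions by $Y$, each directly after a revision by $X$. One of them leads from some $P_n\in M_X$ to some $P_n'\in M_Y$ with
$$D(P_n',P_n)\le D(P^\infty,P)/n.$$

All these distributions lie in $\{P'\mid D(P^\infty,P')\le D(P^\infty,P)\}$, which is a compact set of positive distributions. Along a subsequence, $P_n$ and $P'_n$ therefore converge to one positive limit $\bar P$, and $\bar P\in M_X\cap M_Y$. Applying (1) to $P_n*O=P^\infty$ gives
$$D(P^\infty,P*W_w)\le D(P^\infty,P_n)\le D(\bar P,P_n)\longrightarrow0.$$
Hence $P*W_w=P*O$.

*Step 4: $[w]$ is finite.* We use a nilpotent representation of the relations, a device familiar from word problems (cf. [5]). The set $\mathcal F$ of prefixes of members of $[w]$, including the empty word, is finite and is a union of classes. Let $m$ be the number of these classes, and let $e_{[u]}$ be the corresponding unit vectors of $\mathbb R^m$. For $u\in\mathcal F$, let $h(u)$ be the greatest length of a word in $[u]$.

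For $0<\eta<1$ define matrices $H_a$ by
$$H_ae_{[u]}=\begin{cases}\eta^{\,h(ua)-h(u)}\,e_{[ua]}&\text{if }ua\in\mathcal F,\\0&\text{otherwise.}\end{cases}$$
Since $h(ua)>h(u)$, their entries lie in $[0,\eta]$. For $v=a_1\dots a_r$ put $H_v=H_{a_r}\cdots H_{a_1}$. As $\mathcal F$ is closed under prefixes, the displayed formula also holds with $v$ in place of $a$. So $H_v$ depends only on $[v]$, and $H_w\ne0$.

Let the worlds be the tuples $(x,y,(z_a)_{a\in\Sigma})$ of vectors in $\{-1,1\}^m$. Let $Q$ have the density
$$1+\tau\langle x,y\rangle+\sum_{a\in\Sigma}\bigl(\tau^{-2}\langle z_a,H_ay\rangle+\tau\langle x,z_a\rangle\bigr)$$
with respect to the uniform distribution. Choosing first $\tau>0$ and then $\eta$ small makes $Q$ positive.

Assign to $X$ the conditionals $(x=\xi)\rightsquigarrow\omega\,[Q(\omega\mid x=\xi)]$, for all $\xi$ and all worlds $\omega$ with $x$-component $\xi$. Assign the analogous sets to $Y$ and $Z_a$, using $y$ and $z_a$. Then $Q$ is a common positive model.

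The members of $M_X$ are the distributions $f(x)Q$ with $f>0$, and similarly for $M_Y$. So $M_X\cap M_Y=\{Q\}$. Thus $P*O=Q$ for all positive $P$, and the premises $OZ_a\approx O$ hold.

Write a positive prior as $P\propto2^\theta Q$. Every member of $M_X$ gives $\theta$ and $\mathrm E_Q[\theta|x]$ the same expectation. Therefore $D(\cdot,P)$ differs on $M_X$ by a constant from $D(\cdot,\tilde P)$, where $\tilde P\propto2^{\mathrm E_Q[\theta|x]}Q$ belongs to $M_X$. So revision by $X$ replaces $\theta$ by $\mathrm E_Q[\theta|x]$. The same holds for $Y$ and $Z_a$, with $y$ and $z_a$.

Under $Q$ each of $x,y,z_a$ is uniform. The pairs $(x,y)$, $(y,z_a)$ and $(z_a,x)$ have the densities
$$1+\tau\langle x,y\rangle,\qquad 1+\tau^{-2}\langle z_a,H_ay\rangle,\qquad 1+\tau\langle x,z_a\rangle.$$
Put $\beta=\mathrm E_Q[\theta x]\in\mathbb R^m$. Up to additive constants, the four revisions in $W_a$ act as
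$$\theta\ \mapsto\ \mathrm E_Q[\theta|x]\ \mapsto\ \tau\langle\beta,y\rangle\ \mapsto\ \tau^{-1}\langle H_a\beta,z_a\rangle\ \mapsto\ \langle H_a\beta,x\rangle .$$

Since $\mathrm E_Q[x]=0$ and $\mathrm E_Q[\langle\gamma,x\rangle x]=\gamma$ for every $\gamma$, it follows that $W_v$ sends $\theta$ to $\langle H_v\beta,x\rangle$ for every nonempty $v$. Hence the remaining premises hold. Finally, take $\theta=\langle\beta,x\rangle$ with $H_w\beta\ne0$. Then $P*W_w\ne Q=P*O$, so the conclusion fails. □
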